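# Over-relaxed proximal alternating directions methods without a computed step length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended contraction method of He, Liao and Wang over-relaxes the whole iterate of the proximal alternating directions method, with a step length computed in each iteration. We ask which step lengths are safe without this computation. For solvable two-block maximal monotone problems in finite dimensions, with positive definite quadratic terms in both subproblems, every constant step length in $[1,2)$ gives convergence, and the residual of the last iterate is $o(1/\sqrt k)$. The same holds for all sequences in $[1,\gamma]$ if $\gamma<3/2$. For any $\gamma<2$, it holds for sequences in $[1,\gamma]$ whose changes are bounded by a number smaller than $(2-\gamma)^2/2$. This quadratic tolerance is of the right order. For the method without proximal terms and every $\gamma$ sufficiently close to $2$, we construct a piecewise linear convex program on which shortening one step in six, from $\gamma$ to $\gamma-O((2-\gamma)^2)$, produces a cycle.

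**Keywords.** Variational inequality, alternating directions method, over-relaxation, step length.

## 1 Introduction

Let $f$ and $g$ be maximal monotone operators on $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$, and let $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, $b\in\mathbb R^m$. We look for $u=(x,y,\lambda)$ such that

$$A^T\lambda\in f(x),\qquad B^T\lambda\in g(y),\qquad Ax+By=b. \tag{1.1}$$

When $f$ and $g$ are subdifferentials, (1.1) is the optimality system of a separable convex program. When they are sums of continuous monotone mappings and normal cones, it is a structured variational inequality.

Fix $\beta>0$ and symmetric positive semi-definite matrices $R,S$. From $u^k$, the proximal alternating directions method [7] produces $\tilde u^k=(\tilde x^k,\tilde y^k,\tilde\lambda^k)$ by solving

$$\xi^k:=A^T[\lambda^k-\beta(A\tilde x^k+By^k-b)]+R(x^k-\tilde x^k)\in f(\tilde x^k), \tag{1.2a}$$

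$$\eta^k:=B^T\tilde\lambda^k+S(y^k-\tilde y^k)\in g(\tilde y^k), \tag{1.2b}$$

$$\tilde\lambda^k=\lambda^k-\beta(A\tilde x^k+B\tilde y^k-b). \tag{1.2c}$$

The classical method has $R=0$ and $S=0$. We study the update

$$(\textbf{Relaxed method})\qquad u^{k+1}=u^k-\gamma_k(u^k-\tilde u^k). \tag{1.3}$$

He, Liao and Wang [8, Sections 10–11] treat the case $B=-I$, $b=0$, $R=rI$, $S=sI$ with $r,s>0$. Their *extended contraction method* is (1.3) with $\gamma_k=\gamma\alpha_k^*$, where $\gamma\in(1,2)$ and

$$\alpha_k^*=1-\frac{(\lambda^k-\tilde\lambda^k)^T(y^k-\tilde y^k)}{\|u^k-\tilde u^k\|_G^2},\qquad G=\operatorname{diag}\big(rI,(\beta+s)I,\beta^{-1}I\big).$$

A computed step of this kind was used earlier by Ye and Yuan [14]. The analysis in [8] shows that any positive step shorter than $2\alpha_k^*$ reduces the $G$-distance to each solution. By the Cauchy–Schwarz inequality,

$$|\alpha_k^*-1|\le\tfrac12\sqrt{\beta/(\beta+s)}. \tag{1.4}$$

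Without computing $\alpha_k^*$, that analysis therefore covers steps below $2-\sqrt{\beta/(\beta+s)}$. For the parameters $r=s=1$, $\beta=10$ of its main experiment, this bound is about $1.047$.

The experiment itself suggests that more is true. With $\gamma=1$, the extended method needs 71, 67, 79 and 91 iterations on the four test problems, exactly as many as the unit step needs [8, Tables 11.1 and 11.3]. The reported gain thus appears to come from $\gamma$ rather than from $\alpha_k^*$. This leads to our question:

*Which sequences $\{\gamma_k\}\subset[1,2)$ make (1.3) converge on every problem, with no step length computed and no test performed?*

Several related schemes are well understood. One may relax the multiplier alone by a factor below $(1+\sqrt5)/2$ [5]. Eckstein and Bertsekas [3] place the relaxation between the two subproblems, and allow any sequence of factors in a compact subset of $(0,2)$. The whole iterate may be relaxed by a factor in $(0,2)$ if the updates are reordered as $x,\lambda,y$ [1, 13]. None of these schemes is (1.3). For (1.3) without proximal terms, Ni [11] over-relaxes in those iterations that pass a test, and records convergence for a constant factor in $(1,2)$ as unresolved. We know of no study of how much the factor may vary.

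We prove that every constant in $[1,2)$ is safe (Theorem 3.1), although in general no norm independent of $f$ and $g$ makes the method Fejér monotone (Proposition 4.1). In contrast with [3], variable factors are not always safe. Near a value $\gamma$, the variation that can always be tolerated is of exact order $(2-\gamma)^2$ as $\gamma\to2$ (Lemma 2.1, Theorems 3.1 and 5.1).

Our standing assumptions are that the solution set $\Omega^*$ of (1.1) is nonempty and that

$$R+\beta A^TA\succ0,\qquad S+\beta B^TB\succ0. \tag{1.5}$$

Condition (1.5) holds in the setting of [8]. With $z^k:=\lambda^k-\beta A\tilde x^k$, we can write (1.2) as

$$\begin{aligned}
\tilde x^k&=(f+R+\beta A^TA)^{-1}\big(Rx^k+A^T\lambda^k-\beta A^T(By^k-b)\big),\\
\tilde y^k&=(g+S+\beta B^TB)^{-1}\big(Sy^k+B^Tz^k+\beta B^Tb\big),\\
\tilde\lambda^k&=z^k-\beta(B\tilde y^k-b).
\end{aligned} \tag{1.6}$$

By (1.5) and Minty's theorem, both inverses are single-valued, everywhere defined and Lipschitz continuous, with constants independent of $f$ and $g$. The same is therefore true of the mapping $T:u^k\mapsto\tilde u^k$. Its set of fixed points is $\Omega^*$.

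Section 2 introduces a condition on the step lengths and an auxiliary sequence. Convergence is proved in Section 3, and Section 4 compares the result with contraction methods. The cycles are constructed in Section 5, and Section 6 contains closing remarks.

## 2 Steady step lengths and the auxiliary sequence

### 2.1 Steady step lengths

For $\gamma_k\in[1,2)$ we write

$$\theta_k=1/\gamma_k\in(\tfrac12,1],\qquad \tau_k=1-\theta_k\in[0,\tfrac12),\qquad \sigma_k=\theta_{k+1}-\tau_k\in(0,1].$$

**Definition 2.1.** *The sequence $\{\gamma_k\}$ is* steady, *with parameters $\gamma_U<2$ and $\kappa>0$, if for all $k\ge0$*

$$1\le\gamma_k\le\gamma_U\qquad\text{and}\qquad\theta_k\sigma_k-\tau_{k+1}\sigma_{k+1}\ge\kappa. \tag{2.1}$$

This condition involves neither the problem nor the iterates. Every tail of a steady sequence is steady with the same parameters.

**Lemma 2.1.** *Let $1\le\gamma_L\le\gamma_k\le\gamma_U<2$ for all $k$. Each of the following conditions implies that $\{\gamma_k\}$ is steady:*

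*(a) $(\gamma_U-1)(\gamma_U-\gamma_L)<\gamma_L(2-\gamma_U)^2$;*

*(b) $\nu:=\sup_k|\gamma_{k+1}-\gamma_k|<\frac12(2-\gamma_U)^2$.*

*In particular, every constant sequence in $[1,2)$ is steady, and so is every sequence in $[1,\gamma_U]$ when $\gamma_U<3/2$.*

**Proof.** The quantity to be bounded in (2.1) is

$$\kappa_k=\theta_k(\theta_k+\theta_{k+1}-1)-(1-\theta_{k+1})(\theta_{k+1}+\theta_{k+2}-1).$$

On $(\frac12,1]^3$ it is increasing in $\theta_k$ and $\theta_{k+1}$, and nonincreasing in $\theta_{k+2}$. Evaluating it at $(1/\gamma_U,1/\gamma_U,1/\gamma_L)$ gives

$$\kappa_k\ge\frac{\gamma_L(2-\gamma_U)^2-(\gamma_U-1)(\gamma_U-\gamma_L)}{\gamma_L\gamma_U^2}.$$

This proves (a). The two special cases are $\gamma_L=\gamma_U$ and $\gamma_L=1$.

For (b), put $\theta=\theta_{k+1}$, $t=\theta_k-\theta$ and $t'=\theta_{k+2}-\theta$. Then $|t|,|t'|\le\nu\theta$, and

$$\kappa_k=(2\theta-1)^2+(3\theta-1)t+t^2-(1-\theta)t'\ge\theta^2\big[(2-\gamma_{k+1})^2-2\nu\big]\ge\tfrac14\big[(2-\gamma_U)^2-2\nu\big].\qquad\square$$

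### 2.2 The auxiliary sequence

Since $\gamma_k\ge1$, the point $\tilde u^k$ lies on the segment between two consecutive iterates:

$$\tilde u^k=\tau_ku^k+\theta_ku^{k+1}. \tag{2.2}$$

We apply the same averaging to the output of the first subproblem:

$$\hat x^k=\tau_k\tilde x^k+\theta_k\tilde x^{k+1},\qquad \hat\xi^k=\tau_k\xi^k+\theta_k\xi^{k+1},\qquad \hat z^k=\tau_kz^k+\theta_kz^{k+1}.$$

Define

$$(\textbf{Auxiliary sequence})\qquad w^k=(\tilde x^k,y^k,z^k),\qquad \hat w^k=(\hat x^k,\tilde y^k,\hat z^k),\qquad e^k=w^k-\hat w^k.$$

Then $\hat w^k=\tau_kw^k+\theta_kw^{k+1}$, which means that

$$w^{k+1}=w^k-\gamma_ke^k. \tag{2.3}$$

We write $e^k=(e_x^k,e_y^k,e_z^k)$ and use the seminorm $\|w\|_H^2=w^THw$, where $H=\operatorname{diag}(R,S,\beta^{-1}I)$. For $u^*\in\Omega^*$, let $w^*=(x^*,y^*,\lambda^*-\beta Ax^*)$ and $\xi^*=A^T\lambda^*$.

**Lemma 2.2.** *For all $k\ge0$ and $u^*\in\Omega^*$,*

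$$(\hat w^k-w^*)^THe^k\ge(\hat x^k-x^*)^T(\hat\xi^k-\xi^*), \tag{2.4}$$

$$(\hat w^{k+1}-\hat w^k)^TH(e^{k+1}-e^k)\ge(\hat x^{k+1}-\hat x^k)^T(\hat\xi^{k+1}-\hat\xi^k). \tag{2.5}$$

**Proof.** Both $z^k$ and $\xi^k$ are affine functions of $(u^k,\tilde x^k)$, with coefficients independent of $k$. Average them by means of (2.2), and use $z^k=\tilde\lambda^k+\beta(B\tilde y^k-b)$ and (1.2b). Omitting the index $k$, we obtain

$$\hat z=\tilde\lambda-\beta A\hat x,\qquad e_z=\beta(A\hat x+B\tilde y-b),\qquad \hat\xi=A^T(\tilde\lambda-e_z)+Re_x,\qquad \eta=B^T\tilde\lambda+Se_y.$$

A solution satisfies the same four equations, with $\hat w=w^*$, $e=0$, $\tilde\lambda=\lambda^*$, $\hat\xi=\xi^*$ and $\eta=B^T\lambda^*$. If $\Delta$ denotes the difference between any two of these tuples, then

$$\begin{aligned}
\Delta\hat x^T\Delta\hat\xi+\Delta\tilde y^T\Delta\eta
&=\beta^{-1}\Delta e_z^T(\Delta\tilde\lambda-\beta A\Delta\hat x)+\Delta\hat x^TR\Delta e_x+\Delta\tilde y^TS\Delta e_y\\
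&=\Delta\hat w^TH\Delta e.
\end{aligned}$$

The monotonicity of $g$ gives $\Delta\tilde y^T\Delta\eta\ge0$, and both assertions follow. $\square$

The pair $(\hat x^k,\hat\xi^k)$ lies on a chord of the graph of $f$, so the right-hand sides of (2.4) and (2.5) may be negative. We bound them in terms of

$$D_k:=(\tilde x^{k+1}-\tilde x^k)^T(\xi^{k+1}-\xi^k)\ge0.$$

**Lemma 2.3.** *For all $k\ge0$ and $u^*\in\Omega^*$,*

$$(\hat x^k-x^*)^T(\hat\xi^k-\xi^*)\ge-\tau_k\theta_kD_k, \tag{2.6}$$

$$(\hat x^{k+1}-\hat x^k)^T(\hat\xi^{k+1}-\hat\xi^k)\ge\sigma_k(\theta_{k+1}D_{k+1}-\tau_kD_k). \tag{2.7}$$

**Proof.** The left-hand side of (2.6) equals

$$\tau_k(\tilde x^k-x^*)^T(\xi^k-\xi^*)+\theta_k(\tilde x^{k+1}-x^*)^T(\xi^{k+1}-\xi^*)-\tau_k\theta_kD_k,$$

and the first two terms are nonnegative because $f$ is monotone. Next,

$$\hat x^{k+1}-\hat x^k=\tau_k(\tilde x^{k+1}-\tilde x^k)+\theta_{k+1}(\tilde x^{k+2}-\tilde x^{k+1}),$$

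and likewise for $\hat\xi$. Let $D_k'=(\tilde x^{k+2}-\tilde x^k)^T(\xi^{k+2}-\xi^k)\ge0$. The left-hand side of (2.7) equals

$$\tau_k^2D_k+\theta_{k+1}^2D_{k+1}+\tau_k\theta_{k+1}(D_k'-D_k-D_{k+1}).$$

Dropping $D_k'$ gives (2.7). $\square$

**Remark 2.1.** The variable $z^k$ is the usual Douglas–Rachford variable, as in [3]. Inequality (2.7) uses monotonicity between points that are two iterations apart. Inequalities with such lags are familiar from the control-theoretic analysis of algorithms [10].

## 3 Convergence for steady step lengths

### 3.1 Two descent inequalities

The first inequality is a contraction inequality with an error term.

**Proposition 3.1.** *For any $\{\gamma_k\}\subset[1,2)$ and $u^*\in\Omega^*$,*

$$\|w^{k+1}-w^*\|_H^2\le\|w^k-w^*\|_H^2-\gamma_k(2-\gamma_k)\|e^k\|_H^2+2\tau_kD_k. \tag{3.1}$$

**Proof.** By (2.4) and (2.6), $(w^k-w^*)^THe^k\ge\|e^k\|_H^2-\tau_k\theta_kD_k$. Insert this in the expansion of $\|w^k-\gamma_ke^k-w^*\|_H^2$. $\square$

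The second inequality shows that the errors are summable. It modifies the monotone residual which He and Yuan [9] used for the unit step. Let

$$\Psi_k=\|e^k\|_H^2+2\theta_k\tau_k\sigma_kD_k,\qquad\text{so that}\qquad\|e^k\|_H^2\le\Psi_k\le\|e^k\|_H^2+D_k. \tag{3.2}$$

**Proposition 3.2.** *If $\{\gamma_k\}$ is steady, then*

$$\Psi_{k+1}\le\Psi_k-\kappa D_{k+1},\qquad k\ge0. \tag{3.3}$$

**Proof.** Put $d=e^{k+1}-e^k$. By (2.3), $\hat w^{k+1}-\hat w^k=-\gamma_ke^k-d$. Hence (2.5) and (2.7) give

$$-\gamma_k(e^k)^THd-\|d\|_H^2\ge\sigma_k(\theta_{k+1}D_{k+1}-\tau_kD_k).$$

Multiply by $2\theta_k$ and use $2(e^k)^THd=\|e^{k+1}\|_H^2-\|e^k\|_H^2-\|d\|_H^2$. This yields

$$\|e^k\|_H^2-\|e^{k+1}\|_H^2\ge(2\theta_k-1)\|d\|_H^2+2\theta_k\sigma_k(\theta_{k+1}D_{k+1}-\tau_kD_k).$$

Since $2\theta_k>1$ and $2\theta_{k+1}>1$, we conclude from (2.1) that

$$\Psi_k-\Psi_{k+1}\ge2\theta_{k+1}(\theta_k\sigma_k-\tau_{k+1}\sigma_{k+1})D_{k+1}\ge\kappa D_{k+1}.\qquad\square$$

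### 3.2 Convergence and rates

**Theorem 3.1.** *Assume (1.5) and $\Omega^*\ne\emptyset$. Let $\{\gamma_k\}$ be steady, for instance any constant in $[1,2)$. Then the sequence generated by (1.2)–(1.3) has the following properties, where $C$ depends only on $A,B,R,S,\beta,\gamma_U$ and $\kappa$.*

*(i) For every $u^*\in\Omega^*$ and $k\ge0$,*

$$\|u^k-u^*\|\le C\|u^0-u^*\|,\qquad \|u^k-\tilde u^k\|\le\frac{C\|u^0-u^*\|}{\sqrt{k+1}}. \tag{3.4}$$

*Moreover, $\|u^k-\tilde u^k\|=o(1/\sqrt k)$.*

*(ii) The sequence $\{u^k\}$ converges to a solution of (1.1).*

*(iii) If the graphs of $f$ and $g$ are finite unions of convex polyhedra, the convergence is R-linear.*

**Proof.** (i) Let $\rho=\|u^0-u^*\|$ and $c=\gamma_U(2-\gamma_U)\in(0,1]$. The constant $C$ may change from line to line. For $k\ge1$ put

$$V_k=\|w^k-w^*\|_H^2+\frac2\kappa\Psi_{k-1}.$$

From (3.1)–(3.3) and $2\tau_k<1$ we get

$$V_{k+1}\le V_k-c\|e^k\|_H^2-D_k\le V_k-c\Psi_k.$$

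Because $T$ is Lipschitz continuous and fixes $u^*$, the vectors $w^0,w^1$ are within $C\rho$ of $w^*$, and $\xi^0,\xi^1$ are within $C\rho$ of $\xi^*$. Thus $\Psi_0$ and $V_1$ are at most $C\rho^2$, and

$$\sup_k\|w^k-w^*\|_H\le C\rho,\qquad\sum_{k\ge0}\Psi_k\le C\rho^2. \tag{3.5}$$

Call a nonnegative sequence *small* if it is bounded by $C\rho/\sqrt{k+1}$ and is also $o(1/\sqrt k)$. Since $\{\Psi_k\}$ is nonincreasing,

$$\tfrac12(k+1)\Psi_k\le\sum_{j\ge\lfloor k/2\rfloor}\Psi_j$$

(compare [2]). Hence $\|w^{k+1}-w^k\|_H\le2\sqrt{\Psi_k}$ is small.

We now return to the original variables. Let $v^k=(Rx^k,y^k,\lambda^k)$, and define $\tilde v^k$ and $v^*$ from $\tilde u^k$ and $u^*$ in the same way. By (1.6),

- $\tilde v^k$ is a Lipschitz function of $Hw^k=(R\tilde x^k,Sy^k,\beta^{-1}z^k)$, and this function maps $Hw^*$ to $v^*$;
- $\tilde u^k$ is a Lipschitz function of $v^k$, and this function maps $v^*$ to $u^*$.

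The first fact shows that $\|\tilde v^{k+1}-\tilde v^k\|$ is small. By (1.3),

$$v^{k+1}-\tilde v^{k+1}=(1-\gamma_k)(v^k-\tilde v^k)+(\tilde v^k-\tilde v^{k+1}),$$

and therefore

$$\|v^k-\tilde v^k\|\le(\gamma_U-1)^k\|v^0-\tilde v^0\|+\sum_{j<k}(\gamma_U-1)^{k-1-j}\|\tilde v^{j+1}-\tilde v^j\|. \tag{3.6}$$

Here $0\le\gamma_U-1<1$. Splitting the sum at $j=k/2$, we see that $\|v^k-\tilde v^k\|$ is small. So is $\|v^{k+1}-v^k\|$, and by the second fact so is $\|\tilde u^{k+1}-\tilde u^k\|$. Inequality (3.6) also holds with $u$ in place of $v$. It follows that $\|u^k-\tilde u^k\|$ is small.

Starting from (3.5), the same facts give the bound $C\rho$ successively for $\|\tilde v^k-v^*\|$, $\|v^k-v^*\|$, $\|\tilde u^k-u^*\|$ and $\|u^k-u^*\|$.

(ii) By (i), $\{u^k\}$ has a cluster point $u^\infty$. It is a fixed point of $T$, hence a solution. Applying (3.4) to tails gives $\|u^k-u^\infty\|\le C\|u^j-u^\infty\|$ for all $k\ge j$. Thus $u^k\to u^\infty$.

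(iii) Robinson [12] proved that a multifunction whose graph is a finite union of convex polyhedra is locally upper Lipschitz continuous at every point. Applied to $(I-T)^{-1}$ at $0$, this gives $\mu>0$ such that $\operatorname{dist}(u^k,\Omega^*)\le\mu\|u^k-\tilde u^k\|$ for all large $k$. By (3.4) for tails, for large $k$ and every $N$,

$$\operatorname{dist}(u^{k+N},\Omega^*)\le\frac{\mu C}{\sqrt{N+1}}\operatorname{dist}(u^k,\Omega^*),\qquad\|u^k-u^\infty\|\le(1+C)\operatorname{dist}(u^k,\Omega^*).$$

It remains to fix $N$ with $\sqrt{N+1}\ge2\mu C$. $\square$

**Remark 3.1.** The residuals of (1.1) at $\tilde u^k$ are $\xi^k-A^T\tilde\lambda^k$, $\eta^k-B^T\tilde\lambda^k$ and $A\tilde x^k+B\tilde y^k-b$. They are linear in $u^k-\tilde u^k$, so they have the same rate.

**Remark 3.2.** The upper limit $2$ cannot be improved. If $g$ is the normal cone of $\{0\}$ and $\gamma_k\equiv\gamma$, then $y^{k+1}=(1-\gamma)y^k$.

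**Remark 3.3.** The step lengths in Theorem 3.1 may depend on the iterates. By (1.4) and Lemma 2.1(a), the rates also hold for the extended contraction method of [8], for each fixed $\gamma\in(1,2)$, once $s/\beta$ is sufficiently large.

## 4 Comparison with contraction methods

The framework of [8] rests on a norm, independent of $f$ and $g$, in which the distance to each solution never increases. We show that Theorem 3.1 cannot be obtained from such a norm.

Consider scalar problems with $A=1$, $B=-1$, $b=0$, $R=r\ge0$ and $S=s\ge0$. Let each of $f,g$ be either $0$ or the normal cone $N_0$ of $\{0\}$. All four problems have the solution $u^*=0$.

**Proposition 4.1.** *Let $\gamma_k\equiv\gamma$ with $\sqrt{1+(r+s)/\beta}<\gamma<2$. There is no norm $|\cdot|$ on $\mathbb R^3$ such that $|u^{k+1}|\le|u^k|$ for all four problems and all starting points.*

**Proof.** Suppose that such a norm exists. Start at $(1,1,0)$ and perform the following operations, none of which increases the norm.

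1. Take one step with $f=0$, $g=N_0$. Here $\tilde u=(1,0,-\beta)$, so the new multiplier is $-\gamma\beta$.
2. Iterate with $f=g=N_0$. Here $\tilde u=(0,0,\lambda)$, so the limit is $(0,0,-\gamma\beta)$.
3. Take one step with $f=N_0$, $g=0$. The new point has $x=0$ and $y=\gamma^2\beta/(\beta+s)$.
4. Iterate with $f=g=0$. Adding (1.2a) and (1.2b) shows that $rx+(\beta+s)y$ is conserved. By Theorem 3.1 the iterates converge to a solution $(t,t,0)$, and so $t=\gamma^2\beta/(\beta+r+s)$.

We have reached $t\,(1,1,0)$ with $t>1$, a contradiction. $\square$

For $r=s=1$ and $\beta=10$, the proposition applies to every $\gamma\in[1.1,2)$. Without proximal terms, it applies to every $\gamma\in(1,2)$.

## 5 Cycles for varying step lengths

In this section we use the classical method for the constraint $x-y=0$:

$$A=I,\quad B=-I,\quad b=0,\quad\beta=1,\quad R=S=0. \tag{5.1}$$

Condition (1.5) holds. The component $x^k$ has no influence on $\tilde u^k$, so we follow only $(y^k,\lambda^k)$.

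### 5.1 A scalar linear program

Let $\gamma\in[1.91,2)$ and $c=\gamma^2(2\gamma-3)-1$, so that $c>\gamma$. Consider

$$\min\{-x\mid x\le c,\ y\le0,\ x-y=0\}.$$

With $t=\min\{y+1,c-\lambda\}$, procedure (1.2) gives $\tilde y=\min\{t,0\}$ and $\tilde\lambda=-\max\{t,0\}$. Repeating the step lengths $\gamma,\gamma,\gamma,1$ produces the following orbit.

| $k$ | $(y^k,\lambda^k)$ | $t$ | $(\tilde y^k,\tilde\lambda^k)$ | $\gamma_k$ |
|---|---|---|---|---|
| 0 | $(-1,\ 0)$ | $0$ | $(0,\ 0)$ | $\gamma$ |
| 1 | $(\gamma-1,\ 0)$ | $\gamma$ | $(0,\ -\gamma)$ | $\gamma$ |
| 2 | $(-(\gamma-1)^2,\ -\gamma^2)$ | $\gamma(2-\gamma)$ | $(0,\ -\gamma(2-\gamma))$ | $\gamma$ |
| 3 | $((\gamma-1)^3,\ c+1)$ | $-1$ | $(-1,\ 0)$ | $1$ |

Thus $(y^4,\lambda^4)=(y^0,\lambda^0)$. Each of the step lengths $1$ and $\gamma$ gives convergence when used alone, but this combination cycles. We next show that a far smaller variation can have the same effect.

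### 5.2 Periodic orbits of convex programs

We prescribe an orbit and then find functions that generate it, an approach developed systematically in [6]. The doubling of the dimension below is in the spirit of Fitzpatrick's representation of monotone operators by convex functions [4].

**Lemma 5.1.** *Let $\{\gamma_k\}\subset[1,2)$ and $\{p^k\},\{q^k\}\subset\mathbb R^d$ have period $N$. Put*

$$\tilde p^k=\tau_kp^k+\theta_kp^{k+1},\qquad\tilde q^k=\tau_kq^k+\theta_kq^{k+1},\qquad a^k=2\tilde q^k-q^k,$$

*and suppose that for all $i,j$*

$$\|a^i-a^j\|\le\|p^i-p^j\|, \tag{5.2a}$$

$$\|\tilde p^i-\tilde p^j\|\le\|\tilde q^i-\tilde q^j\|. \tag{5.2b}$$

*Then there are functions $\Phi,\Gamma$ on $\mathbb R^{2d}$, each a maximum of $N$ affine functions, with the following properties. Problem (1.1) with the data (5.1), $f=\partial\Phi$ and $g=\partial\Gamma$ has a solution, and $y^k=(p^k,q^k)$, $\lambda^k=(p^k,-q^k)$ is an orbit of (1.2)–(1.3).*

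**Proof.** Let $J=\operatorname{diag}(I_d,-I_d)$, and set $\tilde x^k=(p^k,a^k)$, $\tilde y^k=(\tilde p^k,\tilde q^k)$ and $\tilde\lambda^k=J\tilde y^k$. Substitution verifies (1.2c) and the $(y,\lambda)$-part of (1.3). It also gives

$$\xi^k=\lambda^k-\tilde x^k+y^k=J\tilde x^k,\qquad\eta^k=-J\tilde y^k.$$

Define

$$\Phi(x)=\max_i\big\{(\tilde x^i)^TJx-\tfrac12(\tilde x^i)^TJ\tilde x^i\big\},\qquad\Gamma(y)=\max_i\big\{-(\tilde y^i)^TJy+\tfrac12(\tilde y^i)^TJ\tilde y^i\big\}.$$

At $x=\tilde x^k$, the $k$-th affine function in $\Phi$ exceeds the $i$-th by $\frac12(\tilde x^k-\tilde x^i)^TJ(\tilde x^k-\tilde x^i)$. This is nonnegative by (5.2a), so $\xi^k\in\partial\Phi(\tilde x^k)$. In the same way, (5.2b) gives $\eta^k\in\partial\Gamma(\tilde y^k)$. Hence (1.2) holds.

Finally, $\gamma_k(\xi^k+\eta^k)=\gamma_k(y^k-\tilde y^k)=y^k-y^{k+1}$, and these vectors sum to zero over a period. A convex combination of affine minorants of $\Phi+\Gamma$ is therefore constant. Being polyhedral and bounded below, $\Phi+\Gamma$ has a minimizer, and the subdifferential sum rule supplies a multiplier. $\square$

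### 5.3 A variation of order $(2-\gamma)^2$

**Theorem 5.1.** *There are absolute constants $C_0>0$ and $\bar\gamma<2$ with the following property. For every $\gamma\in(\bar\gamma,2)$ there exist a number $\gamma'>1$ with*

$$0<\gamma-\gamma'\le C_0(2-\gamma)^2$$

*and a solvable program $\min\{\Phi(x)+\Gamma(y)\mid x-y=0\}$, where $\Phi$ and $\Gamma$ are maxima of six affine functions on $\mathbb R^6$, on which the method (1.2)–(1.3), with the data (5.1) and the periodic step lengths $\gamma,\gamma,\gamma',\gamma,\gamma,\gamma$, has a nonconstant periodic orbit $(y^k,\lambda^k)$.*

**Proof.** We apply Lemma 5.1 with $N=6$ and $d=3$. Indices are taken modulo 6. Let $0<\epsilon\le1/32$ and $0<\delta\le1/2$. Every constant hidden in $O(\cdot)$ below is absolute, and in particular independent of $\delta$.

**The sequences.** Put $\epsilon_2=\epsilon(1+6\delta)$ and $\epsilon_k=\epsilon$ for $k\ne2$. Let $\gamma_k=2/(1+\epsilon_k)$. Then $\epsilon_k\le4\epsilon$, $\gamma_k\in(1,2)$ and $\theta_k=(1+\epsilon_k)/2$.

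Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Let $\mathbf e=(1,0)$, let $\omega$ be a primitive cube root of unity, and define

$$h^k=(t_k,\,3\omega^k),\qquad(t_0,\dots,t_5)=(\delta,\ 0,\ 0,\ 3\delta,\ -2-\delta,\ -2).$$

Note that $\|h^k\|\le4$. With $M=1/(4\epsilon)\ge8$, set

$$p^k=(-1)^kM\mathbf e+h^k,\qquad a^k=(-1)^k\big[(M-8)\mathbf e-h^k\big].$$

Let $\{q^k\}$ be the periodic solution of $q^{k+1}=(1-\frac{\gamma_k}2)q^k+\frac{\gamma_k}2a^k$. It exists because $|1-\gamma_k/2|<1$, and it satisfies $a^k=2\tilde q^k-q^k$.

**Condition (5.2a).** If $i$ and $j$ have the same parity, both sides equal $\|h^i-h^j\|$. Otherwise,

$$\|a^i-a^j\|\le2(M-8)+8=2M-8\le\|p^i-p^j\|.$$

In particular, $\{p^k\}$ is not constant.

**Condition (5.2b).** Let $\tilde a^k=\tau_ka^k+\theta_ka^{k+1}$. From $2\tilde p^k=p^k+p^{k+1}+\epsilon_k(p^{k+1}-p^k)$ and the same formula for $\tilde a^k$, we get

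$$\begin{aligned}
2\tilde p^k&=h^k+h^{k+1}-(-1)^k\frac{\epsilon_k}{2\epsilon}\mathbf e+O(\epsilon),\\
2\tilde a^k&=(-1)^k(h^{k+1}-h^k)-(-1)^k\frac{\epsilon_k}{2\epsilon}\mathbf e+O(\epsilon).
\end{aligned} \tag{5.3}$$

Averaging the identity $a^k=2\tilde q^k-q^k$ over the indices $k,k+1$ with weights $\tau_k,\theta_k$ gives

$$(1+\epsilon_k)\tilde q^{k+1}=\tilde a^k+\epsilon_k\tilde q^k.$$

Hence $\max_k\|\tilde q^k\|\le\max_k\|\tilde a^k\|=O(1)$, and then $\tilde q^{k+1}=\tilde a^k+O(\epsilon)$. Substituting $h^k$ in (5.3), we obtain

$$2\tilde p^k+\tfrac12\mathbf e=P^k+O(\epsilon),\qquad2\tilde q^k+\tfrac12\mathbf e=Q^k+O(\epsilon), \tag{5.4}$$

where

$$P^k=\big(P_k,\ 3(1+\omega)\omega^k\big),\qquad Q^k=\big(Q_k,\ 3(\omega-1)(-\omega)^{k-1}\big),$$

and the real coordinates are as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $P_k$ | $\delta$ | $1$ | $0$ | $-1+2\delta$ | $-4-\delta$ | $-1+\delta$ |
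| $Q_k$ | $-1-\delta$ | $-\delta$ | $1$ | $0$ | $3+4\delta$ | $\delta$ |
| $\lvert P_{k+1}-P_k\rvert$ | $1-\delta$ | $1$ | $1-2\delta$ | $3+3\delta$ | $3+2\delta$ | $1$ |
| $\lvert Q_{k+1}-Q_k\rvert$ | $1$ | $1+\delta$ | $1$ | $3+4\delta$ | $3+3\delta$ | $1+2\delta$ |

The complex coordinates of the $P^k$ run twice around an equilateral triangle of squared side $27$. Those of the $Q^k$ run once around a regular hexagon of squared side $27$, whose squared diagonals are $81$ and $108$.

We claim that

$$\|Q^i-Q^j\|^2-\|P^i-P^j\|^2\ge\delta\qquad(i\ne j). \tag{5.5}$$

For neighbouring indices, the complex coordinates contribute equally to both terms. Each entry of the last row of the table is at least $1$ and exceeds the entry above it by at least $\delta$, which gives (5.5). For the other pairs, the left-hand side is at least $81-27-(5+\delta)^2>\delta$.

The vectors $P^k,Q^k$ are $O(1)$. By (5.4) and (5.5), there is thus an absolute constant $K\ge16$ such that

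$$4\|\tilde q^i-\tilde q^j\|^2-4\|\tilde p^i-\tilde p^j\|^2\ge\delta-K\epsilon\qquad(i\ne j).$$

**Choice of the parameters.** Given $\gamma$, take $\epsilon=(2-\gamma)/\gamma$ and $\delta=K\epsilon$. For $\gamma$ sufficiently close to $2$ we have $\epsilon\le1/(2K)$, so these values are allowed and (5.2b) holds. Moreover, $\gamma_k=\gamma$ for $k\ne2$, while $\gamma':=\gamma_2$ satisfies

$$0<\gamma-\gamma'\le2(\epsilon_2-\epsilon)=12K\epsilon^2\le12K(2-\gamma)^2.$$

Lemma 5.1 now gives the program and the orbit. $\square$

## 6 Concluding remarks

The computed factor $\alpha_k^*$ makes the extended method of [8] a contraction method, but convergence does not require it. Under (1.5), every constant step length in $[1,2)$ gives convergence on every solvable problem, with an $o(1/\sqrt k)$ residual at the last iterate. In this setting, that answers the question recorded in [11].

Without the computed factor, the step length has to be varied with care. For sequences in $[1,\gamma]$, changes bounded by a number below $\frac12(2-\gamma)^2$ are always safe. For $\gamma$ near $2$, changes of at most $C_0(2-\gamma)^2$ can make the classical method cycle.

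We have not determined the best constant in this tolerance, or whether fixed positive proximal terms enlarge its order. Nor have we found the supremum of those $\gamma$ for which all sequences in $[1,\gamma]$ are safe. By Lemma 2.1, Theorem 3.1 and Section 5.1, it lies between $3/2$ and $1.91$.
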